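\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\m}{\mathcal}
\newcommand{\Laws}{\mathsf{Laws}}
\newcommand{\Tan}{T_{\mathrm{an}}}
\newcommand{\Texp}{T_{\exp}}
\newcommand{\Tres}{T_{\mathrm{res}}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Non-Affine Symmetries and the Limits of\\ Neural Network Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a nonlinearity, and consider all pairs of feed-forward networks that realize the same function. Can finitely many laws account for all of these coincidences? For $\tanh$ one affine symmetry suffices, and for the ReLU a finite list of multi-layer symmetries does. We show that for the exponential linear unit (ELU) the answer is no, even under a very liberal notion of law. We admit all true first-order statements about addition, multiplication, order, and exponentiation up to any fixed length, with arbitrary real constants, together with all of real algebra. We then exhibit explicit ELU networks with one input and depth two that vanish identically, but whose vanishing does not follow from these statements. More generally, consider any finite set of nonlinearities definable from the exponential function, and suppose that some network realizes a bounded non-constant function with a flat piece. Then finitely many laws suffice if and only if all the nonlinearities are semialgebraic. In particular, the theories for $\tanh$ and for the ReLU have no finite common extension to networks that use both. The proof constructs perturbations of the exponential function that short statements cannot detect. It also shows that the theory of the real exponential field is not finitely axiomatizable over the theory of real closed fields.
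\end{abstract}

\section{Introduction}

\subsection{Background and previous work}

A function realized by a feed-forward neural network has many other realizations, and the identifiability problem asks for a description of all of them. For the $\tanh$ nonlinearity, such a description was found by Sussmann \cite{Sussmann} in the single-layer case, by Fefferman \cite{Fefferman} for deep networks with generic weights, and by Vla\v{c}i\'c and B\"olcskei \cite{VB} for arbitrary architectures and weights. The theory in \cite{VB} starts from the \emph{affine symmetries} of a nonlinearity $\rho$, that is, from identities
\begin{equation}\label{eq:affine}
\sum_{i}\alpha_i\,\rho(\beta_it+\gamma_i)=\zeta,\qquad t\in\R,
\end{equation}
which serve as templates for local modifications of a network. These modifications explain all nonuniqueness for $\tanh$, but not for the ReLU. It is suggested in \cite[Sec.~II-B]{VB} that in such cases one should add \emph{non-affine} symmetries, given by multi-layer networks with zero output. Zhang and B\"olcskei \cite{ZB} carried this out for ReLU networks on a box, where the axioms of many-valued logic provide a complete list.

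In both cases the answer consists of finitely many laws, which may carry real parameters. It is natural to ask whether this is always possible, at least for the nonlinearities in common use. The closest negative result we know is Isbell's theorem that the real identities in addition, multiplication, and maximum have no finite equational basis \cite{Isbell} (see also \cite{Madden}). That obstruction disappears once laws may have hypotheses, as all the identities in question follow from the axioms of ordered fields. The obstruction found in the present paper persists when hypotheses, case distinctions, quantifiers, and auxiliary operations such as products, roots, and logarithms are all allowed.

Our results also bear on the first-order theory $\Texp$ of the real exponential field. This theory is model complete \cite{Wilkie} and finitely axiomatizable over the theory of the exponential function restricted to $[0,1]$ \cite{Ressayre}. Its known axiomatizations under Schanuel's conjecture \cite{MW,BG} contain infinitely many axioms about $\exp$. So does the subtheory given by the Taylor inequalities, which is studied in \cite{DW,Kovalyov}. We prove that this cannot be avoided, a statement we have not found in the literature.

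As in \cite{VB,ZB}, we are concerned with exact equality of functions and with all choices of weights. The networks we construct have special weights, so there is no conflict with results on generic identifiability.

\subsection{A family of non-affine symmetries of the ELU}

The exponential linear unit \cite{ELU} is given by $\rho_e(t)=t$ for $t\geq0$ and $\rho_e(t)=e^t-1$ for $t<0$. For $m\geq1$, consider the single-layer network map
\begin{equation*}
f_m(t)=\rho_e(-t)-\sum_{k=1}^m\frac{(-1)^k}{k}\binom mk\rho_e(kt).
\end{equation*}
By the binomial theorem,
\begin{equation}\label{eq:fm}
f_m(t)=\int_t^0(1-e^u)^m\,du\quad\text{for }t\leq0,\qquad f_m(t)=e^{-t}-1+t\quad\text{for }t\geq0 .
\end{equation}
Hence $f_m\geq0$ on $\R$, and so
\begin{equation}\label{eq:Am}
\rho_e\big(2f_m(t)\big)-2\rho_e\big(f_m(t)\big)=0,\qquad t\in\R .
\end{equation}
The left-hand side is the map of a layered network $\m A_m$ of depth two, with one input, $m+3$ neurons, rational weights, and zero biases.

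The verification of \eqref{eq:Am} is short, but it applies the fundamental theorem of calculus to the whole first layer at once. One might hope to replace this step by a long sequence of steps, each of which involves only a few neurons. We will show that this is impossible.

\subsection{Formalizing the question}

A \emph{nonlinearity} is a continuous function $\R\to\R$ that is not affine. We allow several nonlinearities in one network.

\begin{definition}[Networks and null-nets]
Let $\m R$ be a finite set of nonlinearities. An \emph{$\m R$-network} $\m N$ is a finite directed acyclic graph with a real weight $\omega_{uv}$ on each edge $(v,u)$, and with a bias $\theta_u\in\R$ and a nonlinearity $\rho_u\in\m R$ at each non-input node $u$. The $n$ input nodes realize the coordinate functions on $\R^n$, and every other node realizes
$\langle u\rangle=\rho_u\big(\sum_v\omega_{uv}\langle v\rangle+\theta_u\big)$.
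The map $\langle\m N\rangle$ is a specified affine combination of the maps of the non-input nodes. The \emph{depth} of $\m N$ is the length of a longest path. We call $\m N$ a \emph{null-net} if $\langle\m N\rangle=0$.
\end{definition}

For $\m R=\{\rho\}$, these are the networks of \cite{VB} with one-dimensional output. We next specify what may count as a law.

\begin{definition}[Formulas and definability]
A \emph{formula} is a first-order formula in the symbols $+,-,\cdot,<,=,\exp$ and real constants. Its \emph{size} is its number of symbols, where every variable and every constant counts as one symbol. A \emph{sentence} is a formula without free variables, and it is \emph{true} if it holds in $\R$. A function is \emph{exp-definable} if its graph is described by a formula, and \emph{semialgebraic} if its graph is described by a formula not containing $\exp$.
\end{definition}

Every function obtained from arithmetic operations, maxima, roots, exponentials, and logarithms is exp-definable.

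\begin{definition}[Laws]
For $s\in\N$, the set $\Laws_s$ consists of all true sentences of size at most $s$, together with all true sentences, of any size, that do not contain $\exp$.
\end{definition}

A model of $\Laws_s$ is thus a pair $(K,E)$, where $K\supset\R$ is a real closed field and $E:K\to K$ is a function that satisfies, in place of $\exp$, all true sentences of size at most $s$. Suppose that the members of $\m R$ are exp-definable, and fix a defining formula for each. We always take $s$ so large that $\Laws_s$ asserts that these formulas define functions. Then every $\rho\in\m R$ has an interpretation $\rho^E:K\to K$, and every $\m R$-network has a map $\langle\m N\rangle^E:K^n\to K$.

\begin{definition}[Finite identifiability]
We write $\m N_1\sim_s\m N_2$ if the equality of the two maps is a logical consequence of $\Laws_s$, or equivalently, if $\langle\m N_1\rangle^E=\langle\m N_2\rangle^E$ in every model of $\Laws_s$. A null-net is \emph{$s$-derivable} if its map vanishes in every such model. We say that $\m R$ is \emph{finitely identifiable} if there is an $s$ such that, for all $\m R$-networks with the same inputs,
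\begin{equation*}
\langle\m N_1\rangle=\langle\m N_2\rangle\quad\implies\quad\m N_1\sim_s\m N_2 .
\end{equation*}
\end{definition}

By subtracting outputs, we see that $\m R$ is finitely identifiable if and only if, for some $s$, all its null-nets are $s$-derivable. This property does not depend on the defining formulas, since the equivalence of two choices is a single true sentence.

The relation $\sim_s$ is designed to be generous. The vanishing of a null-net with at most $p$ nodes is a sentence whose size is bounded in terms of $p$ and $\m R$, whatever the weights. Using this null-net as a template to modify a larger network amounts to substitution in that sentence, followed by linear algebra. So any family of symmetries of bounded size, affine or not, generates an equivalence relation contained in some $\sim_s$. The same holds for rules of bounded size with hypotheses, such as ``a neuron with nonnegative argument acts linearly'', provided the hypotheses are themselves derived. For the ELU, a single $\sim_s$ also contains the modifications arising from all affine symmetries \eqref{eq:affine}, regardless of their length (see Section~\ref{sec:explicit}).

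\section{A dichotomy for finite identifiability}

\subsection{The ELU and the real exponential field}

\begin{theorem}\label{thm:elu}
For every $s$, only finitely many of the null-nets $\m A_m$ are $s$-derivable. In particular, the ELU is not finitely identifiable.
\end{theorem}

Hence no list of symmetries of bounded size can be complete for the ELU. This is so already for single-input networks of depth two, even if the intermediate networks in a derivation are arbitrarily large. The same argument gives the following.

\begin{theorem}\label{thm:texp}
For every $s$, only finitely many of the true sentences
\begin{equation*}
\forall t\quad \exp(t)\geq 1+t+\dots+t^m/m!\qquad(m\text{ odd})
\end{equation*}
follow from $\Laws_s$. In particular, $\Texp$ is not finitely axiomatizable over the theory of real closed fields.
\end{theorem}

\subsection{General nonlinearities}

Two features of the ELU are responsible for Theorem~\ref{thm:elu}. It is transcendental on an interval, and its networks can be constant on an interval without being constant.

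\begin{definition}[Plateau]
We say that $\m R$ has a \emph{plateau} (of depth $L$) if some single-input $\m R$-network (of depth $L$) realizes a bounded non-constant function that is constant on a nonempty open interval.
\end{definition}

If a nonlinearity $\rho$ is Lipschitz and affine on a half-line, then $\rho(t+1)-\rho(t)$ is such a function. This applies to the ReLU, the leaky and clipped ReLU, hard-swish, the ELU, and its variants SELU and CELU. For the $r$-th power of the ReLU one can take an $r$-th difference, and for the softsign $\rho(t)=t/(1+|t|)$ one can take $\rho(t)-2\rho(2t+1)$.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\m R$ be a finite set of exp-definable nonlinearities with a plateau of depth $L$. Then $\m R$ is finitely identifiable if and only if all its members are semialgebraic. If some member is not semialgebraic, then for every $s$ there is a null-net with one input and depth at most $2L+1$ that is not $s$-derivable.
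\end{theorem}

The case of $\tanh$ shows that the plateau cannot be dispensed with. To cover the usual smooth nonlinearities as well, recall that a \emph{Nash function} is a real-analytic semialgebraic function on an open semialgebraic set.

\begin{definition}[Explicit functions]\label{def:explicit}
A \emph{program} is a finite sequence of functions on $\R^n$, some of them \emph{marked}. It starts with the coordinate functions, which are unmarked, and each further member is specified in one of the following ways:
\begin{enumerate}[(i)]
\item as the exponential of an earlier member, in which case it is marked,
\item as the logarithm of an earlier marked member, in which case it is unmarked,
\item as $N(f_1,\dots,f_{p+q})$, where $N$ is a Nash function on $\R^p\times(0,\infty)^q$ and the $f_i$ are earlier members, the last $q$ of them marked. In this case it is marked if $N$ is everywhere positive.
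\end{enumerate}
A function is \emph{explicit} if it is the last member of a program.
\end{definition}

Identities between explicit functions reduce to real algebra and the addition law of $\exp$, by a known type of argument \cite{Risch,vdD84}. Together with Theorem~\ref{thm:main}, this yields a complete classification.

\begin{theorem}\label{thm:class}
Let $\m R$ be a finite set of exp-definable nonlinearities, each of which is explicit or has a plateau. Then $\m R$ is finitely identifiable if and only if all its members are semialgebraic or all its members are explicit.
\end{theorem}

Concretely, consider the following three lists:
\begin{enumerate}[(a)]
\item the ReLU and its integer powers, the leaky and clipped ReLU, hard-swish, softsign,
\item $\tanh$, the logistic function, softplus, SiLU, Mish, the Gaussian,
\item ELU, SELU, CELU.
\end{enumerate}
A finite selection from these is finitely identifiable precisely when it lies within (a) or within (b). We do not treat nonlinearities that involve further special functions, such as the exact GELU or the sine.

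\subsection{Twisted exponentials}

The negative results all come from one construction. Let $\R_{\mathrm{an}}$ be the ordered field of real numbers together with all \emph{restricted analytic functions}. These are the functions that agree on a cube $[-1,1]^n$ with a function analytic near the cube, and that vanish elsewhere. Adding $\exp$ gives the structure $\R_{\mathrm{an},\exp}$. It is o-minimal \cite{DMM}, which means that its definable subsets of $\R$ are finite unions of points and intervals.

Let $\K$ be the set of germs at $0^+$ of functions definable in $\R_{\mathrm{an},\exp}$, and let $\tau\in\K$ be the germ of the identity. By o-minimality, $\K$ with the pointwise operations is an elementary extension of $\R_{\mathrm{an},\exp}$, and it is closed under $d/d\tau$. In particular, $\K$ is a real closed field in which $\tau$ is a positive infinitesimal. It contains the germs of all functions analytic at $0$.

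\begin{definition}[Twist]
A \emph{twist} is an additive map $\ell:\K\to\R$ that vanishes on $\R$ and on all germs that are $O(\tau^2)$. For an integer $M\geq3$, the associated \emph{twisted exponential} is
\begin{equation*}
E_M(a)=\exp\!\big(a+\tau^M\ell(a)\big),\qquad a\in\K .
\end{equation*}
\end{definition}

For every additive $\chi:\R\to\R$, continuous or not, there is a twist satisfying
\begin{equation}\label{eq:chi}
\ell\big(c+\lambda\tau+O(\tau^2)\big)=\chi(\lambda),\qquad c,\lambda\in\R .
\end{equation}
Indeed, \eqref{eq:chi} defines a $\Q$-linear map on a subspace of $\K$, and any $\Q$-linear extension will do.

\begin{theorem}\label{thm:twist}
For every twist $\ell$ and every $s$, the pair $(\K,E_M)$ is a model of $\Laws_s$ for all sufficiently large $M$.
\end{theorem}

A network with about $M$ neurons can detect the twist. It cancels all Taylor coefficients up to order $M$, and the twist then decides the sign of what remains. The content of Theorem~\ref{thm:twist} is that no short sentence can do the same, however it uses quantifiers and constants.

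Informally, the reason is as follows. Replace $\tau^M$ by a quantity $h$ that is smaller than every positive element of $\K$. By a theorem of Ax, the addition law is the only algebraic constraint on the values of $\exp$ that the twist has to respect. Consequently there is a field automorphism that turns $\exp$ into its twisted version, and no sentence can tell the two apart. For finite $M$ there is no such automorphism. However, as $M\to\infty$, the element $\tau^M$ comes to play the role of $h$ relative to a smaller field. The theory of tame pairs allows us to compare the two situations. The argument uses an ultraproduct and gives no bound on $M$ in terms of $s$.

Changing an exponential by an automorphism of the additive group is a familiar device in the study of ordered exponential fields \cite{Kuhlmann}. What is new here is that any prescribed finite part of the full theory can be preserved while the Taylor inequalities fail.

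\subsection{Organization of the paper}

Section~\ref{sec:twist} proves Theorem~\ref{thm:twist}. Section~\ref{sec:detect} constructs null-nets that detect a twist and proves Theorems~\ref{thm:elu}--\ref{thm:main}. Section~\ref{sec:explicit} treats explicit nonlinearities and proves Theorem~\ref{thm:class}. Two lemmas of a standard nature are proved in the Appendix.

\section{Twisted exponential fields and the proof of Theorem~\ref{thm:twist}}\label{sec:twist}

\subsection{Results from model theory}

We write $\Tan$ for the theory of $\R_{\mathrm{an}}$. We write $\Texp$ and $\Tres$ for the theories, without real constants, of the ordered field $\R$ with $\exp$ and with $\exp|_{[0,1]}$ (extended by zero), respectively. Recall that a theory is \emph{model complete} if every inclusion between its models is elementary, and that such a theory is axiomatized by $\forall\exists$-sentences.

\begin{prop}[{\cite{vdD86}, \cite[Secs.~2, 3]{DMM}}]\label{prop:an}\hfil
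\begin{enumerate}[(i)]
\item $\Tan$ is model complete and o-minimal, and every function $\R\to\R$ definable in $\R_{\mathrm{an}}$ has at most polynomial growth at $\pm\infty$.
\item For every divisible ordered abelian group $\Gamma$, the Hahn field $\R((t^\Gamma))$, with restricted analytic functions evaluated by Taylor expansion, is a model of $\Tan$. Every model of $\Tan$ embeds in such a field.
\item A substructure of a model of $\Tan$ that is a real closed field is a model of $\Tan$.
\end{enumerate}
\end{prop}

\begin{prop}[{Wilkie \cite{Wilkie}; Ressayre \cite{Ressayre}, see also \cite{DS} and \cite[Thm.~14.1]{Berarducci}}]\label{prop:exp}\hfil
\begin{enumerate}[(i)]
\item $\Tres$ and $\Texp$ are model complete.
\item Let $K$ be a real closed field and $E:(K,+)\to(K_{>0},\cdot)$ an isomorphism of ordered groups. Suppose that $(K,E|_{[0,1]})$ is a model of $\Tres$, and that $E(x)>x^j$ for all $j\in\N$ whenever $x$ exceeds every integer. Then $(K,E)$ is a model of $\Texp$.
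\end{enumerate}
\end{prop}

Let $T$ be a complete o-minimal theory extending that of real closed fields, $K$ a model of $T$, and $k$ a proper elementary substructure of $K$. An element $x\in K$ is \emph{$k$-infinitesimal} if $|x|<\delta$ for all positive $\delta\in k$. We call $(K,k)$ a \emph{tame pair} if every element of the convex hull of $k$ in $K$ is the sum of an element of $k$ and a $k$-infinitesimal.

\begin{prop}[van den Dries--Lewenberg \cite{DL}; Marker--Steinhorn \cite{MS}]\label{prop:tame}\hfil
\begin{enumerate}[(i)]
\item Let $\m O\subsetneq K$ be a convex subring that is closed under all continuous functions $K\to K$ definable without parameters, and let $k_0\subset\m O$ be an elementary substructure of $K$. Then there is a tame pair $(K,k)$ such that $k_0\subset k$ and $\m O$ is the convex hull of $k$.
\item If $(K,k)$ is a tame pair and $S\subset K^n$ is definable in $K$ with parameters, then $S\cap k^n$ is definable in $k$ with parameters.
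\item Any two tame pairs of models of $T$ satisfy the same sentences in the language of $T$ extended by a predicate for the smaller model.
\end{enumerate}
\end{prop}

\subsection{Removing an infinitely small twist}

For a field $F\supset\R$, let $\Omega_F$ be the $F$-vector space of K\"ahler differentials of $F$ over $\R$. Its linear functionals correspond to the $\R$-linear derivations of $F$. Elements of $F$ are algebraically independent over $\R$ if and only if their differentials are linearly independent. We use Ax's theorem \cite{Ax} in the following well-known form, which is deduced in the Appendix.

\begin{lemma}\label{lem:ax}
Let $F\supset\R$ be a field with a set $\m D$ of derivations whose common kernel is $\R$. Let $y_1,\dots,y_r\in F$ be $\Q$-linearly independent modulo $\R$, and let $z_1,\dots,z_r\in F\setminus\{0\}$ satisfy $Dz_j=z_jDy_j$ for all $D\in\m D$. Then the forms $z_j^{-1}dz_j-dy_j$ are linearly independent in $\Omega_F$.
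\end{lemma}

We fix a twist $\ell$ for the rest of this section.

\begin{lemma}\label{lem:der}
There is an $\R$-linear derivation $\partial:\K\to\K$ such that
\begin{equation}\label{eq:der}
\partial(e^y)=e^y\big(\partial y+\ell(y)\big),\qquad y\in\K .
\end{equation}
\end{lemma}

\begin{proof}
The map $y\mapsto\varpi(y)=e^{-y}d(e^y)-dy\in\Omega_\K$ is additive and vanishes on $\R$, and the same is true of $\ell$. Choose representatives $(y_i)$ of a $\Q$-basis of $\K/\R$. By Lemma~\ref{lem:ax} with $\m D=\{d/d\tau\}$, the forms $\varpi(y_i)$ are linearly independent. So there is a $\K$-linear functional on $\Omega_\K$ that sends each $\varpi(y_i)$ to $\ell(y_i)$. It then sends $\varpi(y)$ to $\ell(y)$ for all $y\in\K$, and the corresponding derivation satisfies \eqref{eq:der}.
\end{proof}

Let $\HH=\K((\eta^{\Q}))$ be the field of formal series $\sum_{q\in\Q}x_q\eta^q$ with coefficients in $\K$ and well-ordered support. We write $\ord x$ for the least exponent occurring in $x$, and we order $\HH$ by the sign of the corresponding coefficient. The field $\HH$ is real closed, and it is complete with respect to the valuation $\ord$. Its $\K$-infinitesimals form the set $\mathfrak o=\{x:\ord x>0\}$. For $z\in\mathfrak o$, put $\Exp(z)=\sum_{j\geq0}z^j/j!$. The next lemma is proved in the Appendix.

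\begin{lemma}\label{lem:H}
Taylor expansion makes $\HH$ a model of $\Tan$ such that $(\HH,\K)$ is a tame pair. In this model, the exponential function on $[-2,2]$ is given by $\exp(y+z)=e^y\Exp(z)$, where $y\in\K$ and $z\in\mathfrak o$.
\end{lemma}

\begin{lemma}\label{lem:psi}
For every $h\in\mathfrak o$, there is an automorphism $\Psi$ of the ordered field $\HH$ such that, for all $x\in\HH$ with $0\leq x\leq1$,
\begin{equation}\label{eq:psi}
\Psi(x)-x\in\mathfrak o\qquad\text{and}\qquad\Psi(\exp x)=\exp\!\big(\Psi(x)+h\,\ell(x_0)\big),
\end{equation}
where $x_0\in\K$ is the constant coefficient of $x$.
\end{lemma}

\begin{proof}
Let the derivation $\partial$ of Lemma~\ref{lem:der} act on $\HH$ coefficientwise, and set
\begin{equation*}
\Psi(x)=\sum_{j\geq0}\frac{h^j}{j!}\,\partial^jx .
\end{equation*}
The series converges because $\ord\partial^jx\geq\ord x$. By the Leibniz rule, $\Psi$ is a ring homomorphism. Moreover, $\ord(\Psi(x)-x)\geq\ord x+\ord h$. Thus $\Psi$ preserves leading terms, so it is continuous and order-preserving, and it has the inverse $\sum_{j\geq0}(\mathrm{id}-\Psi)^j$. The first assertion in \eqref{eq:psi} also follows.

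For $y=x_0$, consider the formal power series
\begin{equation*}
Y(X)=\sum_{j\geq0}\frac{X^j}{j!}\,\partial^jy,\qquad Z(X)=\sum_{j\geq0}\frac{X^j}{j!}\,\partial^j(e^y)
\end{equation*}
in $\K[[X]]$. The map $a\mapsto\sum_jX^j\partial^ja/j!$ is a ring homomorphism that fixes $\R$ and carries $\partial$ to $d/dX$. Applying it to \eqref{eq:der} gives $Z'=Z\,(Y'+\ell(y))$. As $Z(0)=e^y$, we obtain $Z=e^y\Exp(Y-y+X\ell(y))$, and the substitution $X=h$ yields
\begin{equation*}
\Psi(e^y)=e^y\Exp\!\big(\Psi(y)-y+h\ell(y)\big).
\end{equation*}
For $z=x-y\in\mathfrak o$, continuity gives $\Psi(\Exp z)=\Exp\Psi(z)$. Multiplying the two equations proves the second assertion.
\end{proof}

\subsection{Passing to twists of finite order}

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
We first note that $a\mapsto a+\tau^M\ell(a)$ is an additive bijection of $\K$, with inverse $a\mapsto a-\tau^M\ell(a)$. It preserves order, because $a>0$ and $\ell(a)\neq0$ together imply $a>\tau^2$. Hence $E_M$ is an isomorphism of ordered groups from $(\K,+)$ onto $(\K_{>0},\cdot)$. It agrees with $\exp$ on $\R$ and satisfies $E_M(a)>\exp(a-1)$.

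The true sentences not containing $\exp$ hold in $\K$. Up to renaming variables, every sentence of size at most $s$ has the form $\varphi(c)$, where $c$ is a real tuple and $\varphi$ belongs to a finite list of formulas without constants. So, if the theorem fails, there are a formula $\varphi$ without constants, an infinite set $\m M$ of integers $M\geq 3$, and real tuples $c_M$ such that
\begin{equation}\label{eq:bad}
\varphi(c_M)\text{ holds in }(\R,\exp)\text{ and fails in }(\K,E_M),\qquad M\in\m M .
\end{equation}
Fix a nonprincipal ultrafilter on $\m M$, and denote ultrapowers by a star. We obtain elementary extensions $\R^*\subset\K^*\subset\HH^*$ of models of $\Tan$, and an additive map $\ell^*:\K^*\to\R^*$ that vanishes on $\R^*$ and on $[-3\tau^2,3\tau^2]$. Let $h_*\in\K^*$ be the class of the sequence $(\tau^M)_{M\in\m M}$. The ultraproduct of the structures $(\K,E_M)$ is $(\K^*,E)$, where
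\begin{equation*}
E(x)=\exp\!\big(x+h_*\ell^*(x)\big).
\end{equation*}

\emph{Claim: $(\K^*,E|_{[0,1]})$ is a model of $\Tres$.}

Suppose that the Claim holds. By the first paragraph and Proposition~\ref{prop:exp}(ii), $(\K^*,E)$ is then a model of $\Texp$. It has $(\R^*,\exp)$ as a substructure, and this inclusion is elementary by Proposition~\ref{prop:exp}(i). But by \eqref{eq:bad} and \L o\'s's theorem, the class of $(c_M)$ satisfies $\varphi$ in the smaller structure and not in the larger. This contradiction proves the theorem.

\smallskip
\noindent\emph{Proof of Claim.} As $\Tres$ is model complete, it suffices to verify its $\forall\exists$-sentences. After introducing a new variable for each argument of the restricted exponential, we can write such a sentence as
\begin{equation}\label{eq:AE}
\forall a\ \ \exists x\in[0,1]^n\quad(a,x,\exp x)\in W .
\end{equation}
Here $a$ is a tuple, $W$ is a semialgebraic set defined over $\Q$, and functions act on tuples coordinatewise. This rewriting is valid for any function on the unit interval of any real closed field. We must therefore prove \eqref{eq:AE} in $\K^*$ with $E$ in place of $\exp$. Below, $|\cdot|$ denotes the maximum norm.

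Let $(K,k)$ be any tame pair of models of $\Tan$. For a tuple $a$ in $K$ and a $k$-infinitesimal $h\in K$, let $S_{K,k}(a,h)$ be the set of all $(y,v)\in k^n\times k^n$ such that, for every positive $\delta\in k$,
\begin{equation}\label{eq:S}
\exists x\in[0,1]^n\subset K^n\quad |x-y|<\delta\ \text{ and }\ \big(a,x,\exp(x+hv)\big)\in W .
\end{equation}
Since $|hv|<1$, only the restriction of $\exp$ to $[-2,2]$ occurs here, so \eqref{eq:S} can be expressed in the language of $\Tan$. By Proposition~\ref{prop:tame}(ii), the triples $(y,v,\delta)$ in $k$ that satisfy \eqref{eq:S} form a set definable in $k$. Hence $S_{K,k}(a,h)$ is definable in $k$ as well. We now proceed in three steps.

\emph{Step 1: The pair $(\HH^*,\K^*)$.} Let $a$ be a tuple in $\HH$, let $h\in\mathfrak o$, and take $\Psi$ from Lemma~\ref{lem:psi}. As $\HH$ is a model of $\Tan$, it satisfies \eqref{eq:AE}. So there is an $x\in[0,1]^n$ in $\HH$ with $(\Psi^{-1}(a),x,\exp x)\in W$. Let $y\in[0,1]^n\subset\K^n$ be its constant coefficient. Applying $\Psi$, which preserves $W$, we get
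\begin{equation*}
\big(a,\Psi(x),\exp(\Psi(x)+h\ell(y))\big)\in W,\qquad\Psi(x)-y\in\mathfrak o^n .
\end{equation*}
Thus $(y,\ell(y))\in S_{\HH,\K}(a,h)$. By \L o\'s's theorem, $(\HH^*,\K^*)$ is a tame pair, and
\begin{equation}\label{eq:meets}
\text{every set }S_{\HH^*,\K^*}(a,h)\text{ contains a point }(y,\ell^*(y))\text{ with }y\in[0,1]^n .
\end{equation}

\emph{Step 2: The pair $(\K^*,k)$.} Consider the convex subring
\begin{equation*}
\m O=\{x\in\K^*:|x|\leq\tau^{-j}\text{ for some }j\in\N\}.
\end{equation*}
It contains $\R^*$ but not $1/h_*$. By the growth bound in Proposition~\ref{prop:an}(i), it is closed under the continuous functions definable without parameters in the language of $\Tan$. Proposition~\ref{prop:tame}(i) therefore gives a tame pair $(\K^*,k)$ of models of $\Tan$ such that $\R^*\subset k$ and $\m O$ is the convex hull of $k$. The element $h_*$ is $k$-infinitesimal.

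Now fix a tuple $a$ in $\K^*$. Let $\Phi(y,v)$ be a formula in the language of $\Tan$, with a tuple $e$ of parameters from $k$, that defines $S_{\K^*,k}(a,h_*)$ in $k$. Add constants for $e$ to the language. Then $(\K^*,k)$ and $(\HH^*,\K^*)$ are tame pairs of models of the same complete o-minimal theory, namely that of $(k,e)$. The statement that $\Phi$ defines, in the smaller model, a set of the form $S(a',h')$ is a sentence about the pair. It holds in $(\K^*,k)$, and so by Proposition~\ref{prop:tame}(iii) it holds in $(\HH^*,\K^*)$. In view of \eqref{eq:meets}, there is a $y'\in[0,1]^n\subset(\K^*)^n$ such that
\begin{equation*}
\Phi(y',v)\text{ holds in }\K^*,\qquad\text{where }v=\ell^*(y')\in(\R^*)^n\subset k^n .
\end{equation*}

\emph{Step 3: Finding a witness.} Choose $\delta\in k$ with $0<\delta\leq\tau^2$. By tameness, there is a $y''\in k^n$ with $|y'-y''|<\delta$. The conditions $|y-y''|<\delta$ and $\Phi(y,v)$ have all their parameters in $k$, and they are satisfied in $\K^*$ by $y=y'$. As $k$ is an elementary substructure, they are also satisfied by some $y\in k^n$. For this $y$ we have $(y,v)\in S_{\K^*,k}(a,h_*)$. Hence there is an $x\in[0,1]^n\subset(\K^*)^n$ with
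\begin{equation*}
|x-y|<\delta\qquad\text{and}\qquad\big(a,x,\exp(x+h_*v)\big)\in W .
\end{equation*}
Finally, $|x-y'|<3\delta\leq3\tau^2$, and therefore $\ell^*(x)=\ell^*(y')=v$. This means that $\exp(x+h_*v)=E(x)$, so $(a,x,E(x))\in W$. As $a$ was arbitrary, the Claim follows.
\end{proof}

\section{Null-nets that detect a twist}\label{sec:detect}

\subsection{Proofs of Theorems~\ref{thm:elu} and~\ref{thm:texp}}

\begin{proof}
Take a twist satisfying \eqref{eq:chi} with $\chi(\lambda)=\lambda$. Given $s$, choose $M\geq3$ by Theorem~\ref{thm:twist} so that $(\K,E)$, with $E=E_M$, is a model of $\Laws_s$. Put $u=-\tau-\tau^M$. Then $E(-k\tau)=e^{ku}$ for all $k\in\N$, whereas $\rho_e^E(\tau)=\tau=-u-\tau^M$. For $m\geq M$, the value of $f_m$ at $-\tau$ in this model is therefore
\begin{equation*}
g=f_m(u)-\tau^M=-\tau^M+O(\tau^{M+1})<0,
\end{equation*}
since $f_m(u)=O(\tau^{m+1})$ by \eqref{eq:fm}. As $\ell(g)=0$, we obtain
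\begin{equation*}
\langle\m A_m\rangle^E(-\tau)=(e^{2g}-1)-2(e^g-1)=(e^g-1)^2\neq0 .
\end{equation*}
So $\m A_m$ is not $s$-derivable for any $m\geq M$, which proves Theorem~\ref{thm:elu}. In the same model,
\begin{equation*}
E(-\tau)-\sum_{j=0}^m\frac{(-\tau)^j}{j!}=-\tau^M+O(\tau^{M+1})<0,\qquad m\geq M .
\end{equation*}
This proves the first assertion of Theorem~\ref{thm:texp}. The second follows because the axioms of real closed fields, together with any finite subset of $\Texp$, are contained in some $\Laws_s$.
\end{proof}

\subsection{Single-layer networks with a transcendental nonlinearity}

For a general nonlinearity, the twist has to be chosen with care, because the perturbations coming from different exponentials and logarithms may cancel. We will prevent this by choosing $\chi$ discontinuous. The following description of exp-definable functions is our starting point.

\begin{prop}[{\cite{DM,JW,Wilkie}}]\label{prop:implicit}
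Let $\rho:\R\to\R$ be exp-definable. Then $\rho$ is analytic outside a finite set. Moreover, every nonempty open interval contains a nonempty open interval $I$ on which $\rho$ is implicitly defined in the following sense. There are an analytic map $g=(g_0,\dots,g_n):I\to\R^{n+1}$, with $g_0(t)=t$ and $g_1=\rho$, and a polynomial map $P:\R^{2n+2}\to\R^n$ such that $P(g,e^g)=0$ and the Jacobian of $y\mapsto P(y,e^y)$ with respect to $(y_1,\dots,y_n)$ is invertible along $g$.
\end{prop}

\begin{prop}\label{prop:ineq}
Let $\rho$ be an exp-definable nonlinearity that is not semialgebraic. For every $s$, there are a model $(\K,E)$ of $\Laws_s$, a $t^*\in\{\tau,-\tau\}$, and a single-input $\{\rho\}$-network of depth one whose map $G$ has the following properties:
\begin{enumerate}[(i)]
\item $G(0)=0$, and $G\leq0$ on a real neighborhood of $0$,
\item $G^E(t^*)$ is a positive infinitesimal.
\end{enumerate}
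\end{prop}

This applies in particular to $\tanh$. Thus inequalities between single-layer $\tanh$ networks are not governed by finitely many laws, although equalities between $\tanh$ networks of arbitrary depth are.

\begin{proof}
If $\rho$ were algebraic on each of its finitely many intervals of analyticity, it would be semialgebraic. So $\rho$ is transcendental over $\R(t)$ on one of these intervals, and hence on every subinterval of it. Choose $I$, $g$, and $P$ there according to Proposition~\ref{prop:implicit}.

\emph{Step 1: Choice of the twist.} Let $F$ be the fraction field of the analytic functions on $I$, and let $\varpi_j=e^{-g_j}d(e^{g_j})-dg_j\in\Omega_F$. Write $P=P(y,z)$. Taking differentials in $P(g,e^g)=0$ gives
\begin{equation}\label{eq:lin}
\sum_{j=0}^n\Big(\frac{\partial P}{\partial y_j}+e^{g_j}\frac{\partial P}{\partial z_j}\Big)dg_j+\sum_{j=0}^ne^{g_j}\frac{\partial P}{\partial z_j}\,\varpi_j=0,
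\end{equation}
where the partial derivatives are evaluated at $(g,e^g)$. The Jacobian condition allows us to solve for $dg_1,\dots,dg_n$. In particular,
\begin{equation*}
d\rho=B\,dt+\sum_{j=0}^nA_j\varpi_j,
\end{equation*}
where the functions $B$ and $A_j$ obtained in this way are analytic on $I$.

Choose $J\subset\{0,\dots,n\}$ so that $(g_i')_{i\in J}$ is a basis of the $\Q$-span of the derivatives $g_0',\dots,g_n'$, and write $g_j'=\sum_{i\in J}q_{ji}g_i'$ with $q_{ji}\in\Q$. Then $g_j-\sum_iq_{ji}g_i$ is constant, and so $\varpi_j=\sum_iq_{ji}\varpi_i$. Consequently,
\begin{equation*}
d\rho=B\,dt+\sum_{i\in J}C_i\varpi_i,\qquad C_i=\sum_{j=0}^nq_{ji}A_j .
\end{equation*}
Since $\rho$ is transcendental over $\R(t)$, the forms $d\rho$ and $dt$ are linearly independent. Hence some $C_{i_0}$ is not identically zero. By avoiding the zeros of countably many nonzero analytic functions, we find a $c\in I$ such that
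\begin{itemize}
\item $C_{i_0}(c)\neq0$,
\item the numbers $g_i'(c)$, $i\in J$, are $\Q$-linearly independent, and
\item $\rho^{(m)}(c)\neq0$ for all $m\geq1$.
\end{itemize}
Let $\beta\in\R$ be transcendental over the field generated by the $g_i'(c)$. Then the numbers $g_i'(c)$ and $\beta g_i'(c)$, $i\in J$, are jointly $\Q$-linearly independent. So there is an additive $\chi:\R\to\R$ that sends $\beta g_{i_0}'(c)$ to $1/C_{i_0}(c)$ and all the others to zero. It satisfies
\begin{equation}\label{eq:dev}
\Delta(\lambda):=\sum_{j=0}^nA_j(c)\,\chi\big(\lambda g_j'(c)\big)=\sum_{i\in J}C_i(c)\,\chi\big(\lambda g_i'(c)\big)=
\begin{cases}0,&\lambda\in\Z,\\ \pm1,&\lambda=\pm\beta.\end{cases}
\end{equation}
Let $\ell$ be a twist satisfying \eqref{eq:chi} for this $\chi$.

\emph{Step 2: The twisted values of $\rho$.} By the implicit function theorem, there is an analytic map $Y(t,w)\in\R^{n+1}$, defined for $(t,w)$ near $(c,0)\in\R\times\R^{n+1}$, such that
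\begin{equation*}
Y_0(t,w)=t,\qquad Y(t,0)=g(t),\qquad P\big(Y,e^{Y+w}\big)=0 .
\end{equation*}
Differentiating the last equation at $w=0$ gives the linear system \eqref{eq:lin}, with $dY_j$ and $dw_j$ in place of $dg_j$ and $\varpi_j$. Therefore $\frac{\partial Y_1}{\partial w_j}(t,0)=A_j(t)$. The uniqueness part of the implicit function theorem also provides an open box $U$ around $g(c)$ for which the sentence
\begin{equation}\label{eq:unique}
\forall y\in U\quad\big(P(y,\exp y)=0\implies y_1=\rho(y_0)\big)
\end{equation}
is true. We may increase $s$ so that \eqref{eq:unique} belongs to $\Laws_s$. By Theorem~\ref{thm:twist}, there is an $M\geq3$ such that $(\K,E)$, with $E=E_M$, is a model of $\Laws_s$.

For $\lambda\in\R$, put $v_j=\chi(\lambda g_j'(c))$ and $y=Y(c+\lambda\tau,\tau^Mv)\in\K^{n+1}$. Then $y_j=g_j(c)+\lambda g_j'(c)\tau+O(\tau^2)$. So $y$ lies in the box $U$, and $\ell(y_j)=v_j$. It follows that $P(y,E(y))=P(y,e^{y+\tau^Mv})=0$, and \eqref{eq:unique} gives
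\begin{equation}\label{eq:value}
\rho^E(c+\lambda\tau)=y_1=\rho(c+\lambda\tau)+\Delta(\lambda)\,\tau^M+O(\tau^{M+1}).
\end{equation}

\emph{Step 3: The network.} Let $m>M$ be even, and define
\begin{equation*}
G(t)=\rho(c+\beta t)-\sum_{k=1}^m\alpha_k\,\rho(c+kt),\qquad\alpha_k=\prod_{\substack{1\leq j\leq m\\ j\neq k}}\frac{\beta-j}{k-j}.
\end{equation*}
By Lagrange interpolation, $\beta^i-\sum_k\alpha_kk^i$ vanishes for $0\leq i<m$ and equals $\prod_{k=1}^m(\beta-k)$ for $i=m$. Hence
\begin{equation*}
G(t)=\frac{\rho^{(m)}(c)}{m!}\prod_{k=1}^m(\beta-k)\cdot t^m+O(t^{m+1}).
\end{equation*}
The leading coefficient is nonzero and $m$ is even, so $G$ does not change sign near $0$. On the other hand, \eqref{eq:dev} and \eqref{eq:value} give $G^E(\pm\tau)=\pm\tau^M+O(\tau^{M+1})$. Replacing $G$ by $-G$ if necessary, we obtain (i), and then (ii) holds for one of the two choices of $t^*$.
\end{proof}

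\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If all members of $\m R$ are semialgebraic, we can choose defining formulas that do not contain $\exp$. The vanishing of any null-net is then a true sentence without $\exp$, and so $\m R$ is finitely identifiable.

Now suppose that some $\rho\in\m R$ is not semialgebraic, and let $\psi$ be the map of a network of depth $L$ that witnesses the plateau. By o-minimality, each level set of $\psi$ is a finite union of points and intervals. After an affine change of the argument and the subtraction of a constant, we may thus assume that, for some $\delta>0$, we have $\psi=0$ on $[-\delta,0]$ and
\begin{equation}\label{eq:p1}
\psi(t)\neq0\quad\text{for all }t\in(0,\delta].
\end{equation}
As $\psi$ is continuous and not constant, there are also real numbers $\zeta$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:p2}
\psi\text{ attains every value in }[\zeta-\varepsilon,\zeta+\varepsilon].
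\end{equation}
Let $s$ be given. We may increase it so that the sentences \eqref{eq:p1} and \eqref{eq:p2} belong to $\Laws_s$. Take $(\K,E)$, $t^*$, and $G$ from Proposition~\ref{prop:ineq}. Since $\psi$ is bounded, property (i) yields a real $\kappa>0$ such that $G(\kappa(\psi(t)-\zeta))\in[-\delta,0]$ for all $t\in\R$. Composing the three networks, we obtain a null-net $\m A$ of depth at most $2L+1$ with
\begin{equation*}
\langle\m A\rangle(t)=\psi\Big(G\big(\kappa(\psi(t)-\zeta)\big)\Big).
\end{equation*}
The element $t^*/\kappa$ is infinitesimal, so by \eqref{eq:p2} there is a $t\in\K$ with $\psi^E(t)=\zeta+t^*/\kappa$. By property (ii) and \eqref{eq:p1},
\begin{equation*}
\langle\m A\rangle^E(t)=\psi^E\big(G^E(t^*)\big)\neq0 .
\end{equation*}
Hence $\m A$ is not $s$-derivable.
\end{proof}

\section{Explicit nonlinearities and the proof of Theorem~\ref{thm:class}}\label{sec:explicit}

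Let $K\supset\R$ be a real closed field, and let $E:(K,+)\to(K_{>0},\cdot)$ be a group isomorphism extending $\exp$. A program in the sense of Definition~\ref{def:explicit} can be evaluated on $K^n$, using $E$, $E^{-1}$, and the canonical extensions of the Nash functions. The proof of the next lemma follows the pattern of Risch's structure theorem \cite{Risch}. For terms without logarithms and Nash functions, see \cite{vdD84}.

\begin{lemma}\label{lem:program}
If the last member of a program vanishes on $\R^n$, then it vanishes on $K^n$.
\end{lemma}

\begin{proof}
We go through the program in order. At each stage we maintain members $w=(w_1,\dots,w_{n+r})$, beginning with the coordinates $t_1,\dots,t_n$, and pairs of members $(y_j,z_j)$, $1\leq j\leq r$. In each pair, one member is obtained from the other by an exponential or logarithm step, so that $z_j=e^{y_j}$ and $z_j$ is marked. Let $U=\prod_iU_i$, where $U_i=(0,\infty)$ if $w_i$ is marked and $U_i=\R$ otherwise. We require the following:
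\begin{enumerate}[(a)]
\item As real functions, the $w_i$ are algebraically independent, and the $y_j$ are $\Q$-linearly independent modulo constants.
\item Each member treated so far equals $N(w)$, both over $\R$ and over $K$, for a Nash function $N$ on $U$. If the member is marked, then $N$ is positive.
\end{enumerate}
These conditions hold initially with $r=0$. Note that (a) has the following consequence:
\begin{equation}\label{eq:nash}
N\text{ is a Nash function on }U\text{ and }N(w)=0\text{ on }\R^n\quad\implies\quad N=0 .
\end{equation}
Indeed, as $U$ is connected, a nonzero $N$ satisfies a polynomial equation whose constant term is a nonzero polynomial on $U$, and that polynomial would vanish at $w$.

A step of type (iii) preserves (a) and (b). A step of type (i) or (ii) produces a pair $(y,z)$ with $z=e^y$, in which one member is old and the other is new. Suppose first that, over $\R$,
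\begin{equation}\label{eq:dep}
y=c+\sum_jq_jy_j,\qquad\text{or equivalently}\qquad z=e^c\prod_jz_j^{q_j},
\end{equation}
for some $c\in\R$ and $q_j\in\Q$. By \eqref{eq:nash}, the equation for the old member is an identity of Nash functions on $U$, so it holds over $K$. Applying $E$ or $E^{-1}$ shows that the other equation also holds over $K$. This gives (b) for the new member.

If there is no relation \eqref{eq:dep}, we adjoin $(y,z)$ to the pairs and the new member to $w$. Only algebraic independence needs to be checked. Apply Lemma~\ref{lem:ax} to the fraction field of the analytic functions on $\R^n$, with the derivations $\partial/\partial t_i$. The $r+1$ forms $z_j^{-1}dz_j-dy_j$ are linearly independent and are annihilated by these derivations. So they remain independent when $dt_1,\dots,dt_n$ are added. All of these $n+r+1$ forms lie in the span of $dw_1,\dots,dw_{n+r+1}$, because the old members are algebraic over $\R(w_1,\dots,w_{n+r})$. Hence the $dw_i$ are linearly independent, which gives (a).

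The lemma now follows by applying (b) and \eqref{eq:nash} to the last member.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If all members of $\m R$ are semialgebraic, then $\m R$ is finitely identifiable, as in the proof of Theorem~\ref{thm:main}. Suppose next that all members are explicit. For $s$ large, in every model $(K,E)$ of $\Laws_s$, the map $E$ is a group isomorphism extending $\exp$, and each $\rho^E$ is computed by a fixed program for $\rho$. The map of any network is then computed by a program, and so all null-nets are $s$-derivable by Lemma~\ref{lem:program}. In the remaining case, some member is not explicit and therefore has a plateau, and some member is not semialgebraic. Theorem~\ref{thm:main} then shows that $\m R$ is not finitely identifiable.
\end{proof}

We finally justify the remark about affine symmetries made in the introduction. Suppose that $\R$ is the union of finitely many intervals on each of which $\rho$ agrees with an explicit function, as is the case for the ELU. Given an identity \eqref{eq:affine}, cover $\R$ by finitely many nondegenerate closed intervals on each of which every summand stays within one piece. On each interval, the left-hand side agrees with an explicit function, which by analyticity equals $\zeta$ everywhere. By Lemma~\ref{lem:program}, the identity \eqref{eq:affine} therefore holds in every model of $\Laws_s$, for an $s$ that depends only on $\rho$. Thus networks that are $\rho$-isomorphic in the sense of \cite{VB} are related by $\sim_s$. In particular, Theorem~\ref{thm:elu} remains valid if all affine symmetries of the ELU are added to the laws.

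\section*{Appendix: proofs of auxiliary results}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:ax}}

\begin{proof}
Ax's theorem \cite[Thm.~3]{Ax} states that, under the hypotheses of the lemma, the transcendence degree $\nu$ of $F_0=\R(y,z)$ over $\R$ satisfies
\begin{equation*}
\nu\geq r+\operatorname{rank}(Dy_j)_{D\in\m D,\,1\leq j\leq r}.
\end{equation*}
We apply it to a different set of derivations. Let $V\subset\Omega_{F_0}$ be the span of the forms $z_j^{-1}dz_j-dy_j$, and let $\m D_0$ be the space of $\R$-linear derivations of $F_0$ that annihilate $V$. Then $\dim\m D_0=\nu-\dim V$. If $f\in F_0$ is annihilated by $\m D_0$, then $df\in V$. So $f$ is annihilated by $\m D$ and is therefore real. A derivation in $\m D_0$ is determined by its values on the $y_j$, so the matrix $(Dy_j)_{D\in\m D_0,\,j}$ has rank $\dim\m D_0$. Ax's theorem for $(F_0,\m D_0)$ now gives $\nu\geq r+\nu-\dim V$, that is, $\dim V=r$. The forms remain independent in $\Omega_F$, since $F\otimes_{F_0}\Omega_{F_0}\to\Omega_F$ is injective in characteristic zero.
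\end{proof}

\subsection{Proof of Lemma~\ref{lem:H}}

\begin{proof}
By Proposition~\ref{prop:an}(ii), we may regard $\K$ as a substructure of some $\R((t^\Gamma))$. Then $\HH$ is a real closed subfield of $\R((t^\Gamma))((\eta^\Q))$. The latter is the Hahn field over $\R$ with the lexicographically ordered group $\Q\times\Gamma$, and hence a model of $\Tan$.

Let $f$ be analytic near $[-1,1]^n$, and let $x\in[-1,1]^n\subset\HH^n$. Write $x=y+z$ with $y\in[-1,1]^n\subset\K^n$ and $z\in\mathfrak o^n$. Regrouping the Taylor series of $f$ about the real point infinitesimally close to $y$ gives
\begin{equation*}
f(y+z)=\sum_{\alpha}\frac{f^{(\alpha)}(y)}{\alpha!}\,z^\alpha ,
\end{equation*}
where $\alpha$ runs over all multi-indices. The coefficients $f^{(\alpha)}(y)$ lie in $\K$, so the sum lies in $\HH$. Thus $\HH$ is a substructure, and it is a model of $\Tan$ by Proposition~\ref{prop:an}(iii). The same expansion gives the formula for $\exp$. The inclusion $\K\subset\HH$ is proper, and it is elementary by model completeness. Finally, the convex hull of $\K$ in $\HH$ is $\{x:\ord x\geq0\}=\K+\mathfrak o$, so the pair is tame.
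\end{proof}

\end{document}
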